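# A convergent simplicial algorithm for convex maximization based on a safeguarded extension of ω-subdivision

Claude

*Autonomous unpublished manuscript*

**Abstract**

The simplicial algorithm maximizes a convex function over a polytope by branch-and-bound. Kuno (2018) removed the simplex constraint from its linear programs and stated that the resulting algorithm converges under his extended ω-subdivision rule. We show that this statement is false for every bisection frequency. We then keep his bounding process and safeguard the rule, using function values and a Lipschitz constant. The new algorithm terminates for every convex objective and every tolerance ε > 0. With suitable parameters, its depth is polynomial in 1/ε in fixed dimension. For strictly convex objectives it terminates even with ε = 0. A simpler version for differentiable objectives also terminates with ε = 0 if the optimal solution is unique and the search is best-bound-first.

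**Key words:** Global optimization, convex maximization, branch-and-bound, simplicial algorithm, ω-subdivision, finite termination.

## 1 Introduction

A convex function can have many local maxima on a polytope, and finding a global one is NP-hard. The simplicial algorithm of Horst [5] partitions a simplex enclosing the polytope. On each subsimplex $S$, it bounds the objective by maximizing its affine interpolant over the feasible points of $S$. The ω-subdivision rule then splits $S$ around the maximizer. Locatelli and Raber proved that this rule converges [10]. They obtained finite termination with zero tolerance under further hypotheses, including that each vertex of the initial simplex violates at most one constraint [11]. Other convergent rules are given in [7, 8].

In all of these works, the linear program is restricted to $S$. Without this restriction, successive programs differ only in their objectives and are easy to reoptimize. Kuno and Nagai [9] used this idea together with a Lagrangian procedure that tightens the bound. Kuno [6] used the weaker bound alone. He extended ω-subdivision to maximizers outside $S$ and inserted a longest-edge bisection at every $N$th level. His main theorem, Theorem 4.3 of [6], states that the gap between the bound and the objective value at the maximizer has lower limit zero on every infinite branch. His Theorem 5.1 deduces termination for each tolerance $\varepsilon>0$.

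In this paper, we first show that both statements fail for every $N$. One strictly convex quadratic instance in three variables covers all $N\ge2$, and on it the gap tends to infinity. Any improvement must therefore change the algorithm. We change only the subdivision rule, and prove the following, assuming exact arithmetic and vertex solutions of the linear programs.

- The conclusions stated in [6] hold for every convex objective, smooth or not, given a Lipschitz constant on a neighborhood of the initial simplex. For a suitable choice of parameters, the depth of the tree has an explicit bound, polynomial in $1/\varepsilon$ in fixed dimension.
- For strictly convex objectives, there is no infinite branch. The algorithm thus terminates with $\varepsilon=0$, in any search order and without the hypotheses of [11].
- For differentiable objectives, a simpler rule needs no Lipschitz constant. In best-bound-first order, it terminates with $\varepsilon=0$ whenever the optimal solution is unique. If the gradient is Lipschitz, suitable parameters give depth at most $n\log_2(1/\varepsilon)+O(1)$ on each fixed instance in $n$ variables.

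Section 2 recalls the algorithm of [6], and Section 3 gives the counterexamples. Section 4 develops the new rule and proves the main theorem. Section 5 treats the resulting algorithm and its differentiable version. Section 6 contains some remarks.

## 2 Convex maximization and the modified simplicial algorithm

Let $f$ be a convex function on $\mathbb R^n$, and consider

$$
\left|\ \begin{array}{ll}\text{maximize}& f(x)\\ \text{subject to}& x\in D=\{x\in\mathbb R^n\mid Ax\le b\}.\end{array}\right. \tag{1}
$$

As in [6], we assume that $D$ is nonempty and that an $n$-simplex $S^1$ is given with

$$D\subset S^1\subset\operatorname{int}(\operatorname{dom}f).$$

There are then $r,L>0$ such that $f$ is finite and $L$-Lipschitz on

$$U=\{x\mid \operatorname{dist}(x,S^1)\le r\}.$$

Norms are Euclidean.

### Outline of the modified algorithm

**Bounding.** For an $n$-simplex $S=\operatorname{conv}\{v_1,\dots,v_{n+1}\}\subset S^1$, let $g_S$ be the affine function agreeing with $f$ at the vertices. The algorithm solves

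$$
\mathrm P'(S)\ \left|\ \begin{array}{ll}\text{maximize}& g_S(x)\\ \text{subject to}& x\in D.\end{array}\right.
$$

Throughout, $\omega=\omega(S)$ is an optimal solution which is a vertex of $D$, and $\beta(S)=g_S(\omega)$. Since $f\le g_S$ on $S$, the value $\beta(S)$ bounds $f$ on $D\cap S$. Let $\alpha$ be the largest value $f(\omega)$ found so far. The simplex is discarded if $\beta(S)-\alpha\le\varepsilon$, where $\varepsilon\ge0$. Hence every subdivided simplex satisfies

$$g_S(\omega)>f(\omega). \tag{2}$$

**Branching.** To *subdivide* a simplex *around* one of its points $z$ is to form one child for each vertex at which $z$ has a positive barycentric coordinate, by replacing that vertex with $z$. We allow $z$ to be a vertex, in which case the only child equals its parent.

Let $\mu$ be the vector of barycentric coordinates of $\omega$ with respect to $S$, and put

$$\theta=\sum_{\mu_j>0}\mu_j,\qquad u=\frac1\theta\sum_{\mu_j>0}\mu_jv_j .$$

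If $\omega\in S$, then $u=\omega$. Otherwise $\theta>1$, and

$$\omega=\theta u-(\theta-1)y,\qquad\text{where } y=\frac1{\theta-1}\sum_{\mu_j<0}|\mu_j|v_j\in S. \tag{3}$$

We call subdivision around $u$ an *ω-step*. On a branch

$$S^1\supset S^2\supset S^3\supset\cdots, \tag{4}$$

the *extended ω-subdivision rule* of [6] bisects a longest edge of $S^i$ if $N$ divides $i$, and makes an ω-step otherwise. By $N=\infty$ we mean that no bisection is made. We write $g^i=g_{S^i}$ and $\omega^i=\omega(S^i)$. Theorem 4.3 of [6] asserts that every infinite branch satisfying (2) has

$$\liminf_{i\to\infty}\big(g^i(\omega^i)-f(\omega^i)\big)=0. \tag{5}$$

The following observation comes from the proof of Proposition 3.1 in [6].

**Lemma 2.1** *If $w\in S^1$ has only one positive barycentric coordinate with respect to $S$, then $g_S(w)\le f(w)$.*

*Proof.* Let $\mu$ be the coordinates of $w$, with $\mu_k>0$. Then $\mu_kv_k=w+\sum_{j\ne k}|\mu_j|v_j$ and $\mu_k=1+\sum_{j\ne k}|\mu_j|$. Convexity gives $\mu_kf(v_k)\le f(w)+\sum_{j\ne k}|\mu_j|f(v_j)$, which is the claim. □

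## 3 Failure of convergence under extended ω-subdivision

The gradient of an affine interpolant can blow up on flat simplices, as is well known for finite elements [1]. This matters here because $\mathrm P'(S)$ evaluates $g_S$ outside $S$. We show that ω-steps can produce such simplices in spite of the bisections.

Let $f(x)=\|x\|^2+200x_3$ on $\mathbb R^3$. Let $D$ be the tetrahedron with vertices

$$w_0=(0,0,-200),\quad w_1=(-5,1,0),\quad w_2=(1,-5,0),\quad w_3=(1,1,0),$$

and let

$$S^1=\operatorname{conv}\{(0,0,100),\ (50,0,0),\ (0,100,0),\ (-50,-100,-700)\}.$$

The optimal value of (1) is $26$. The barycentric coordinates of $x$ with respect to $S^1$ are

$$\Big(\frac{x_3}{100}+7\sigma,\ \frac{x_1}{50}+\sigma,\ \frac{x_2}{100}+\sigma,\ \sigma\Big),\qquad \sigma=\frac1{10}\Big(1-\frac{x_1}{50}-\frac{x_2}{100}-\frac{x_3}{100}\Big).$$

At $w_0,\dots,w_3$ we have $\sigma=0.3,\ 0.109,\ 0.103,\ 0.097$, and all coordinates are positive. Thus $D\subset S^1$.

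**Proposition 3.1** *On this instance, for every $N\in\{2,3,\dots,\infty\}$, the extended ω-subdivision rule generates an infinite branch satisfying (2) on which $g^i(\omega^i)-f(\omega^i)\to\infty$. The algorithm does not terminate for any $\varepsilon\le5000$, in any search order.*

*Proof.* Put $c_j=-200(-1/2)^j$. Put $s_0=1/100$, $s_1=1/50$, and $s_{k+1}=1+5s_k$ for $k\ge1$. For even $k$, let

$$T(j,k)=\operatorname{conv}\{(0,0,c_j),\ (0,0,c_{j+1}),\ (1/s_{k+1},0,0),\ (0,1/s_k,0)\}.$$

For odd $k$, use the same formula with the first two coordinates exchanged. This exchange preserves $f$ and $D$, so we may compute with the displayed form for every $k$. Assume $0\le j\le k+1$.

*The linear program.* Let $\delta=-c_jc_{j+1}=20000\cdot4^{-j}$. The interpolant on $T(j,k)$ is

$$g(x)=\frac{x_1}{s_{k+1}}+\frac{x_2}{s_k}+(c_j+c_{j+1}+200)x_3+\delta\,(1-s_{k+1}x_1-s_kx_2).$$

Lemma 2.1 gives $g(w_0)\le f(w_0)=0$. If $k=0$, then $\delta\ge5000$ and

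$$g(w_1)=1.09\,\delta-150,\quad g(w_2)=1.03\,\delta-450,\quad g(w_3)=0.97\,\delta+150.$$

If $k\ge1$, the recurrence gives $g(w_2)<0$, $g(w_3)<51$, and

$$g(w_1)>\delta(6+24s_k)=6.48\cdot5^{k-1}\delta\ge8100\,(5/4)^{k-1}. \tag{6}$$

In both cases $w_1$ is the unique maximizer, and $g(w_1)\ge5300$.

*An ω-step.* The barycentric coordinates of $w_1$ are

$$(R/3,\ 2R/3,\ -5s_{k+1},\ s_k),\qquad R=1+5s_{k+1}-s_k>0.$$

Hence $\theta=s_{k+2}$ and $u=(0,1/s_{k+2},0)$. Replacing the fourth vertex with $u$ gives the child $T(j,k+1)$.

*A bisection.* The edge on the third axis has length $300\cdot2^{-j}$. Since $1/s_k\le100\cdot2^{-k}$, every vertex has norm at most $200\cdot2^{-j}$. Each other edge joins two orthogonal vectors, so its length is at most $200\sqrt2\cdot2^{-j}$. The edge on the third axis is therefore the unique longest edge. As $(c_j+c_{j+1})/2=c_{j+2}$, one child is $T(j+1,k)$.

*The branch.* At the root,

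$$g^1(x)=58500-1120x_1-485x_2-285x_3,$$

whose unique maximizer on $D$ is $w_0$. The first subdivision is an ω-step and has the child $S^2=T(0,0)$. From there we follow the children found above. No two bisections are consecutive, so $j\le k+1$ persists and $k\to\infty$. The gap diverges by (6). Finally, $\beta(S^i)-\alpha\ge5300-26$ at all times, so no simplex of the branch can be discarded. □

The error in [6] lies in Case 2 of the proof of Theorem 4.3, where the quotient $(g(u)-g(y))/\|u-y\|$ is replaced in the limit by the same quotient for $f$. In our example $g(y)=f(y)$, while $g(u)-f(u)\ge 24\delta/25$ and $\|u-y\|=O(5^{-k})$. The difference of the two quotients thus tends to infinity.

The remaining case shows that, for nonsmooth $f$, good shapes alone are not enough.

**Proposition 3.2** *For $N=1$, there is an instance with $n=2$ and a branch of right isosceles triangles on which (5) fails. The algorithm does not terminate on it for any $\varepsilon\le0.17$.*

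*Proof.* Take $f(x)=\|x\|$ and

$$D=\operatorname{conv}\{(0,0),(2,0),(2,1)\},\qquad S^1=\operatorname{conv}\{(0,0),(2,2),(4,0)\}.$$

Always follow the child containing the origin. Then $S^2=\operatorname{conv}\{(0,0),(2,2),(2,0)\}$ and $S^{i+2}=\frac12S^i$. For all $i$, we have $g^i(x)=x_1+(\sqrt2-1)x_2$ and $\omega^i=(2,1)$. Hence $\beta(S^i)=1+\sqrt2$, whereas $f(\omega^i)=\max_Df=\sqrt5$. □

## 4 Safeguarded subdivision rule in the branching process

We construct a finite subdivision procedure whose final simplices $T$ have $g_T$ almost below $f$ on *all* of $S^1$. The procedure shrinks a simplex until $f$ is nearly affine along the rays from some point. It fixes that point as a vertex, and repeats on the opposite facet with higher accuracy.

Differences taken at widely separated scales are used to approximate subgradients in the discrete gradient method [2]. Here we need a whole partition into simplices that have such an approximation property.

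### Halving an ordered simplex

For an affine function $\varphi$ and a simplex $F$, write $\operatorname{osc}(\varphi;F)=\max_F\varphi-\min_F\varphi$. Suppose that a child $F'$ is formed by replacing a vertex $v$ of $F$ with a point $z$ whose coordinate at $v$ is $\lambda>0$. Then $F'$ contains $\lambda F+(z-\lambda v)$, and so

$$\operatorname{osc}(\varphi;F)\le\operatorname{osc}(\varphi;F')/\lambda. \tag{7}$$

Also $\operatorname{vol}F'=\lambda\operatorname{vol}F$. Therefore every descendant $S$ of $S^1$ satisfies

$$\operatorname{osc}(\varphi;S^1)\le\kappa(S)\operatorname{osc}(\varphi;S),\qquad \kappa(S)=\operatorname{vol}S^1/\operatorname{vol}S. \tag{8}$$

For a $k$-simplex $F=[x_0,\dots,x_k]$ with ordered vertices, put

$$d_j=x_j-x_{j-1},\qquad \rho(F)=\sum_{j=1}^k\|d_j\|.$$

Then $\operatorname{diam}F\le\rho(F)$. Passing to a facet with the inherited order does not increase $\rho$.

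A *halving* of $F$ consists of the following $k$ levels of bisection, which form one cycle of Maubach's scheme [12]. Start with $(a,b)=(0,k)$. While $a<b$, subdivide around $y_{b-a}=(x_a+x_b)/2$. In the child that loses $x_a$, increase $a$ by one, and in the other child decrease $b$ by one. When $a=b$, put $y_0=x_a$ and order the resulting simplex as $[y_0,\dots,y_k]$.

**Lemma 4.1** *Let $G$ arise from $F$ by $h$ halvings. The differences of consecutive vertices of $G$ are $\pm2^{-h}d_1,\dots,\pm2^{-h}d_k$, in some order. Consequently $\rho(G)=2^{-h}\rho(F)$, and every affine $\varphi$ satisfies*

$$\operatorname{osc}(\varphi;F)\le k\,2^h\operatorname{osc}(\varphi;G). \tag{9}$$

*Proof.* The difference $y_{b-a}-y_{b-a-1}$ equals $-d_{a+1}/2$ if $a$ is increased, and $d_b/2$ if $b$ is decreased. Each $d_j$ occurs once during a halving, so the first claim follows by induction. Moreover, $\operatorname{osc}(\varphi;F)\le\sum_j|\nabla\varphi\cdot d_j|$, and each term is at most $2^h\operatorname{osc}(\varphi;G)$. □

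### Finding an apex

For a positive integer $q$, let $G(q)$ be the finite set of points of $G$ whose barycentric coordinates are multiples of $1/q$. Put

$$\Delta(z,x)=f(z)-2f(x)+f(2x-z)\ge0.$$

As long as the arguments of $f$ lie in $U$, this function is $2L$-Lipschitz in $z$ and $4L$-Lipschitz in $x$.

Let $Q$ be a positive integer. A *$Q$-apex* of an ordered $k$-simplex $G$ is a pair $(z,q)$ such that $q\in\{1,\dots,Q^k\}$, $z\in G(q)$, and

$$\Delta(z,x)\le\frac{10L\rho(G)}{qQ}\qquad\text{for all }x\in G(qQ).$$

Finitely many evaluations of $f$ either find a $Q$-apex or show that there is none. For fixed $k$, their number is polynomial in $Q$.

The next proof uses a pigeonhole argument over scales, in the manner of quantitative differentiation [3]. It also uses Dirichlet's approximation theorem [4]: *for reals $s_1,\dots,s_k$ and a positive integer $Q$, there is an integer $q$ with $1\le q\le Q^k$ such that each $qs_j$ is within $1/Q$ of an integer.*

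**Lemma 4.2** *Let $F\subset S^1$ be an ordered $k$-simplex with $k\ge1$, and let $Q\ge\rho(F)/r$ be an integer. Let $F=G_0\supset G_1\supset\cdots$ arise by successive halvings.*

*(i) If $h\ge Q$ and $(z,q)$ is a $Q$-apex of $G_h$, then $\Delta(z,x)\le12L\rho(G_h)/(qQ)$ for all $x\in G_h$.*

*(ii) Some $G_h$ with $Q\le h<Q+Q^{(k+1)^2}$ has a $Q$-apex.*

*Proof.* Write $\rho_h=2^{-h}\rho(F)$. For $h\ge Q$ we have $2\rho_h\le\rho(F)/Q\le r$. Hence all arguments of $f$ below lie in $U$.

The points of $G_h=[y_0,\dots,y_k]$ are

$$y_0+\sum_{j=1}^k s_j(y_j-y_{j-1}),\qquad 1\ge s_1\ge\dots\ge s_k\ge0. \tag{10}$$

Such a point is in $G_h(q)$ exactly when every $qs_j$ is an integer. Rounding the $s_j$ to the nearest multiples of $1/q$, with ties rounded upward, preserves the inequalities in (10). In particular, each point of $G_h$ is within $\rho_h/(2qQ)$ of $G_h(qQ)$. This proves (i).

For (ii), put $P=Q^{k+1}$ and $M=P^{k+1}$, and choose $a\in G_{Q+M-1}$. Let $\Gamma$ be the set of the $P^k$ vectors $\sum_j\sigma_jd_j$ with

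$$\sigma_j\in\{-1+(2l-1)/P\mid l=1,\dots,P\}.$$

For $\xi\in\Gamma$ and $h\ge Q-1$, define

$$\psi_\xi(h)=2^h\big(f(a+2^{-h}\xi)-f(a)\big).$$

Then $|\psi_\xi(h)|\le L\rho(F)$, and for $h\ge Q$,

$$\frac{\Delta(a,a+2^{-h}\xi)}{\rho_h}=\frac{2}{\rho(F)}\big(\psi_\xi(h-1)-\psi_\xi(h)\big).$$

Sum these nonnegative terms over $\xi\in\Gamma$ and $Q\le h<Q+M$. By telescoping, the total is at most $4LP^k$. Thus one such $h$ satisfies

$$\Delta(a,a+2^{-h}\xi)\le4L\rho_h/P\qquad\text{for all }\xi\in\Gamma.$$

Let $x\in G_h$. Since $a\in G_h$, Lemma 4.1 and (10) give $x-a=2^{-h}\sum_j\tau_jd_j$ with $|\tau_j|\le1$. So $x$ is within $\rho_h/P$ of some $a+2^{-h}\xi$, and

$$\Delta(a,x)\le8L\rho_h/P.$$

Now apply Dirichlet's theorem to the coordinates (10) of $a$ in $G_h$. Rounding gives $q\le Q^k$ and $z\in G_h(q)$ with $\|z-a\|\le\rho_h/(qQ)$. As $qQ\le P$, every $x\in G_h$ satisfies

$$\Delta(z,x)\le\frac{8L\rho_h}{P}+\frac{2L\rho_h}{qQ}\le\frac{10L\rho_h}{qQ}.\qquad\square$$

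### Regularization of a simplex

Let $S$ be $S^1$ or one of its descendants, with its vertices in any order, and let $Q\ge\rho(S)/r$ be an integer. The *regularization run* from $S$ with accuracy $Q$ starts with $F_n=S$ and $Q_n=Q$. On each branch, it performs the following phase for $k=n,n-1,\dots,1$.

1. Apply $Q_k$ halvings to $F_k$. Then keep halving until the current $k$-simplex, denoted by $G_k$, has a $Q_k$-apex $(z_k,q_k)$.
2. Subdivide $G_k$ around $z_k$. In each child, let $F_{k-1}$ be the facet opposite $z_k$, ordered as in $G_k$. Put $Q_{k-1}=q_kQ_k$.

During phase $k$, the node of the search tree is the convex hull of the current $k$-simplex and $z_{k+1},\dots,z_n$. Subdividing that face around a point is the same as subdividing the node around it. Thus each step is an ordinary branching step. Since $Q_k\ge Q$ and $\rho(F_k)\le\rho(S)$, Lemma 4.2 applies in every phase. At the end, $F_0$ is a point $z_0$, and the node is $T=\operatorname{conv}\{z_0,\dots,z_n\}$.

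**Lemma 4.3** *On every branch, the run ends after at most $n(n+1)Q^{2(n+1)!}$ subdivisions. Its final simplex $T$ satisfies*

$$g_T(x)-f(x)\le\frac{33\,n!\,L\,\kappa(S)\rho(S)}{Q}\qquad\text{for all }x\in S^1. \tag{11}$$

*Proof.* From $Q_{k-1}\le Q_k^{k+1}$ we get $Q_k\le Q^{(n+1)!/(k+1)!}$. By Lemma 4.2(ii), phase $k$ has at most $2Q_k^{(k+1)^2}-1$ halvings, hence at most $2kQ_k^{(k+1)^2}$ subdivisions in all. Since $(k+1)^2/(k+1)!\le2$, summing over $k$ proves the first claim.

Let $\ell\le f$ be an affine function with $\ell(z_0)=f(z_0)$. It exists because $z_0\in\operatorname{int}(\operatorname{dom}f)$. Put $\varphi=g_T-\ell$, so that $\varphi(z_0)=0$. For $k\ge1$,

$$\ell(z_k)=2\ell(z_0)-\ell(2z_0-z_k)\ge2f(z_0)-f(2z_0-z_k).$$

Since $z_0\in G_k$, Lemma 4.2(i) yields

$$0\le\varphi(z_k)\le\Delta(z_k,z_0)\le\frac{12L\rho(G_k)}{q_kQ_k}. \tag{12}$$

Define $C_0=0$ and $C_k=k(C_{k-1}+12)$. We show by induction that

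$$\operatorname{osc}(\varphi;F_k)\le C_kL\rho(F_k)/Q_k. \tag{13}$$

This is trivial for $k=0$. For $k\ge1$, note that $\varphi$ vanishes at $z_0\in F_{k-1}$. Its oscillation on the child $\operatorname{conv}(F_{k-1}\cup\{z_k\})$ is therefore at most $\operatorname{osc}(\varphi;F_{k-1})+\varphi(z_k)$. Each positive coordinate of $z_k$ in $G_k$ is at least $1/q_k$. Using (7), (12), the induction hypothesis and $\rho(F_{k-1})\le\rho(G_k)$, we obtain

$$\operatorname{osc}(\varphi;G_k)\le q_k\left(\frac{C_{k-1}L\rho(G_k)}{q_kQ_k}+\frac{12L\rho(G_k)}{q_kQ_k}\right)=\frac{(C_{k-1}+12)L\rho(G_k)}{Q_k}.$$

By (9), multiplying by $k\rho(F_k)/\rho(G_k)$ gives (13).

Finally, $C_n=12\,n!\sum_{j=0}^{n-1}1/j!<33\,n!$. On $S^1$ we have $g_T-f\le\varphi\le\operatorname{osc}(\varphi;S^1)$, because $\varphi(z_0)=0$. Now (8) and (13) give (11). □

### The new rule

One extra function value decides whether regularization is needed. For a simplex $S$, take any vertex $v$ and put

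$$\gamma(S)=2\,(g_S-f)\Big(\frac{v+\omega}2\Big)=\big[g_S(\omega)-f(\omega)\big]+\Big[f(v)+f(\omega)-2f\Big(\frac{v+\omega}2\Big)\Big]. \tag{14}$$

The second bracket is nonnegative by convexity. For $0<\eta<\infty$, let

$$Q(S,\eta)=\Big\lceil\rho(S)\max\{66\,n!\,L\,\kappa(S)/\eta,\ 1/r\}\Big\rceil.$$

Fix thresholds $\eta_1,\eta_2,\ldots\in(0,\infty]$ with $\eta_t\to0$.

**Safeguarded ω-subdivision rule.** Suppose that $t-1$ steps of type (i) have been made on the path from $S^1$ to $S$.

(i) If $\gamma(S)\le\eta_t$, make an ω-step. This ends any run in progress.

(ii) Otherwise, make the next subdivision of the run in progress. If there is none, start a run from $S$ with accuracy $Q(S,\eta_t)$ and make its first subdivision.

The rule is well defined. Indeed, if a run reaches its final simplex $T$, then $\gamma(T)\le\eta_t$ by (11) and (14), so (i) applies.

**Theorem 4.4** *Let $f$ be any convex function satisfying the assumptions of Section 2. Let the branch (4) be generated by the safeguarded ω-subdivision rule, with (2) holding at every subdivided simplex.*

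*(a) A run started from $S$ under the threshold $\eta_t$ has at most $n(n+1)Q(S,\eta_t)^{2(n+1)!}$ steps. If the branch is infinite, then (i) applies at infinitely many indices $i_1<i_2<\cdots$, and*

$$0<g^{i_t}(\omega^{i_t})-f(\omega^{i_t})\le\eta_t,\qquad t=1,2,\dots.$$

*In particular, (5) holds.*

*(b) If $f$ is strictly convex on $S^1$, the branch is finite.*

*Proof.* Part (a) follows from Lemma 4.3, (2) and (14).

For (b), suppose that the branch is infinite. Since $D$ has finitely many vertices, some vertex $w$ equals $\omega^{i_t}$ for all $t$ in an infinite set $I$. Let $v^t$ be the vertex of $S^{i_t}$ used in (14). After shrinking $I$, we may assume that $v^t$ converges along $I$ to a point $x$. This point lies in every $S^i$. By (2) and (14),

$$0\le f(v^t)+f(w)-2f\Big(\frac{v^t+w}2\Big)\le\eta_t,\qquad t\in I.$$

In the limit, $f(x)+f(w)=2f((x+w)/2)$. Strict convexity forces $x=w$, so $w$ lies in every $S^i$.

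Take $t\in I$. Since $w\in S^{i_t}$, the ω-step makes $w$ a vertex of $S^{i_t+1}$. Each later simplex contains $w$ and is contained in $S^{i_t+1}$, so it also has $w$ as a vertex. Hence $g^i(w)=f(w)$ for all $i>i_t$. This contradicts (2) at the next element of $I$. □

## 5 Simplicial algorithm with the safeguarded rule

The complete algorithm is as follows. Each simplex in the list carries its counter $t$ and the state of its run.

```
algorithm safe_bb(D, f, ε, {η_t})
    solve P'(S¹);  x^ε ← ω(S¹);  α ← f(x^ε);  List ← {S¹};
    while List is not empty do
        remove a simplex S from List;
        if β(S) − α > ε then
            subdivide S by the safeguarded rule;           # branching
            for each child S' do                           # bounding
                solve P'(S') and add S' to List;
                if f(ω(S')) > α then x^ε ← ω(S');  α ← f(x^ε);  end if
            end for
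        end if
    end while
    return x^ε;
end.
```

The search is *best-bound-first* if the removed simplex always has the largest $\beta$ in the list. The *depth* is the largest number of subdivisions on a branch. For the depth bounds, we fix an integer $N\ge1$ and use thresholds with

$$\eta_1=\dots=\eta_{N-1}=\infty,\qquad\eta_N=\varepsilon>0. \tag{15}$$

The first $N-1$ subdivisions on each branch are then those of [6], and a run takes the place of the first bisection.

**Theorem 5.1** *The following hold in any search order.*

*(a) If $\varepsilon>0$, safe_bb terminates with a point $x^\varepsilon\in D$ such that $f(x^\varepsilon)\ge\max_Df-\varepsilon$.*

*(b) If $\varepsilon=0$ and $f$ is strictly convex on $S^1$, it terminates with an optimal solution.*

*(c) Under (15), the depth is at most*

$$N-1+n(n+1)\max_SQ(S,\varepsilon)^{2(n+1)!},$$

*where $S$ ranges over the finitely many ordered simplices obtainable from $S^1$ by $N-1$ ω-steps. For $N=1$, this bound depends only on $n$, $L\rho(S^1)/\varepsilon$ and $\rho(S^1)/r$.*

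*Proof.* Each node has at most $n+1$ children. If the algorithm does not terminate, König's lemma therefore gives an infinite branch. Every simplex on it is subdivided, and $\alpha\ge f(\omega^i)$ at that time. Hence $g^i(\omega^i)-f(\omega^i)>\varepsilon$ for all $i$. This contradicts Theorem 4.4(a) in case (a), and Theorem 4.4(b) in case (b).

On termination, the discarded simplices cover $S^1$, and each satisfies $\beta(S)\le\alpha+\varepsilon$. Thus $\max_Df\le\alpha+\varepsilon$.

Under (15), a simplex with $\gamma(S)\le\eta_N$ is discarded, by (14). Each branch therefore consists of at most $N-1$ ω-steps and one run. Theorem 4.4(a) now gives (c). □

### Differentiable objective functions

Assume now that $f$ is differentiable on a neighborhood of $S^1$. By convexity, its gradient is continuous there. In this case we need neither apexes nor the constants $r$ and $L$. We can also use the point $y$ of (3) to keep the preceding maximizer from returning with a positive gap.

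Give the vertices of an ordered $n$-simplex $S=[x_0,\dots,x_n]$ positive weights $p_0,\dots,p_n$, and lift $S$ to

$$\hat S=[\,p_0(x_0,1),\dots,p_n(x_n,1)\,]\subset\mathbb R^n\times(0,\infty).$$

The lifted vertices are linearly independent. Hence $\pi(x,p)=x/p$ maps $\hat S$ bijectively onto $S$, and subsimplices onto subsimplices. It turns a bisection into a subdivision around a point of the corresponding edge. A *weighted run* from $S$ is the image under $\pi$ of repeated halvings of $\hat S$. Its *checkpoints* are $S$ and the simplices reached after complete halvings.

**Lemma 5.2** *Fix $S$, equal to $S^1$ or a descendant of it, and fix its weights. There are numbers $\delta_h\to0$ such that each checkpoint $G$ reached after $h$ halvings satisfies $g_G-f\le\delta_h$ on $S^1$. If $\nabla f$ is Lipschitz on $S^1$, we may take $\delta_h=O(2^{-h})$.*

*Proof.* All estimates below are uniform in $G=\pi(\hat G)$. Since $\pi$ is Lipschitz on $\hat S$, Lemma 4.1 gives $\operatorname{diam}G=O(2^{-h})$. Let $\ell$ be the tangent affine function of $f$ at a vertex of $G$, and put $\varphi=g_G-\ell$. By uniform continuity of $\nabla f$ on $S^1$, we have $\varphi=o(2^{-h})$ at the vertices of $G$.

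The function $\hat\varphi(x,p)=p\,\varphi(x/p)$ is linear and vanishes at a point of $\hat S$. By (9),

$$\operatorname{osc}(\hat\varphi;\hat S)\le n2^h\operatorname{osc}(\hat\varphi;\hat G)=o(1).$$

Thus $\varphi=o(1)$ on $S$, and also on $S^1$ by (8). Since $g_G-f\le\varphi$, the first claim follows. If $\nabla f$ is Lipschitz, the vertex values are $O(4^{-h})$, and the same argument gives $O(2^{-h})$. □

**Smooth safeguarded rule.** Start a run with unit weights from $S^1$. Suppose that $t-1$ steps of type (i′) have been made on the path to $S$.

(i′) If $S$ is a checkpoint and $\gamma(S)\le\eta_t$, end the run and make an ω-step.

- If $\omega\in S$, each child starts a run with unit weights.
- If $\omega\notin S$, each child is next subdivided around $y$. Each resulting simplex has both $y$ and $u$ as vertices. It starts a run with $x_0=y$, $x_1=u$ and weights $\theta-1,\theta,1,\dots,1$.

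(ii′) At every other simplex of a run, make the next subdivision of that run.

**Theorem 5.3** *Let $f$ be differentiable on a neighborhood of $S^1$, and let safe_bb use the smooth safeguarded rule.*

*(a) Parts (a) and (b) of Theorem 5.1 remain true.*

*(b) If $\varepsilon=0$, problem (1) has a unique optimal solution, and the search is best-bound-first, then the algorithm terminates with that solution.*

*(c) If $\nabla f$ is Lipschitz on $S^1$ and (15) holds with $\varepsilon\le1$, the depth is at most $n\log_2(1/\varepsilon)+C$. Here $C$ depends on the instance and on $N$, but not on $\varepsilon$.*

*Proof.* By Lemma 5.2 and (14), every run ends on every branch. An infinite branch therefore has infinitely many ω-steps, at indices $i_t$ with $\gamma(S^{i_t})\le\eta_t$. This is the only property of the rule used to prove (5), Theorem 4.4(b) and Theorem 5.1(a), (b). This proves (a).

For (b), let $x^*$ be the optimal solution, and suppose that there is an infinite branch. We first note that $\beta(S)\ge f(x^*)$ whenever $S$ is subdivided. Indeed, at that time $x^*$ lies in $S$, in a listed simplex, or in a discarded simplex. In the first two cases, the inequality follows from the search order. In the third, $f(x^*)\le\alpha<\beta(S)$.

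It follows that $f(\omega^{i_t})\ge f(x^*)-\eta_t$. Since $D$ has finitely many vertices, $\omega^{i_t}=x^*$ for all large $t$. If $x^*$ lay in every $S^i$, the last paragraph of the proof of Theorem 4.4 would give a contradiction. So we may choose $t$ with

$$\omega^{i_t}=\omega^{i_{t+1}}=x^*\notin S^{i_t}.$$

Consider the run that follows the ω-step at $S^{i_t}$. By (3), the difference of its first two lifted vertices is

$$\theta(u,1)-(\theta-1)(y,1)=(x^*,1).$$

By Lemma 4.1, the lift of each checkpoint $G$ of this run has an edge parallel to $(x^*,1)$. Hence $(x^*,1)=a(v,1)-b(v',1)$ for two vertices $v,v'$ of $G$ and some $a,b>0$. Lemma 2.1 gives $g_G(x^*)\le f(x^*)$. But $S^{i_{t+1}}$ is such a checkpoint and has maximizer $x^*$, contrary to (2). The algorithm therefore terminates, and its output is optimal as in Theorem 5.1.

For (c), at most $2(N-1)$ subdivisions lead to one of finitely many weighted simplices, and this finite set does not depend on $\varepsilon$. By Lemma 5.2 and (14), every checkpoint reached after $\log_2(1/\varepsilon)+O(1)$ further halvings has $\gamma\le\varepsilon$ and is discarded. Each halving takes $n$ subdivisions. □

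## 6 Concluding remarks

The bound $\mathrm P'(S)$ depends on the interpolant far from $S$. Section 3 shows that this can prevent convergence in two ways: through flat simplices, and through kinks of $f$. Both can be overcome in the branching process alone, so all linear programs keep the feasible set $D$, as intended in [6]. Since their solutions are vertices of $D$, we also obtain exact termination under the hypotheses of Theorems 5.1(b) and 5.3(b).

The bound for nonsmooth objectives is very large, and the apex search is expensive. That part of the construction is mainly of theoretical interest. The rule for differentiable objectives is simple, but we have not tested either rule numerically. We do not know whether the exponent $2(n+1)!$ can be reduced substantially. Nor do we know whether some rule using only $\mathrm P'(S)$ and subdivisions around points terminates with $\varepsilon=0$ for every convex objective.
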